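# Worst-Case Bit Complexity of Network Resource Allocation with Nonsmooth Utility Functions: The Exponent 3/2 at Inverse-Polynomial Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the network utility maximization (NUM) problem, sources with private concave utility functions share links with private capacities. This paper determines how many bits must be exchanged to solve the problem when the network is static and synchronous, each message is charged on every hop, and local computation is free. Let $N$ be the number of source–link incidences. For Lipschitz concave utilities, which need not be smooth or strictly concave, a deterministic algorithm gives each source its rate in a feasible allocation whose utility is within $\epsilon$ of the optimum. It uses $N^{3/2}$ bits times a factor polylogarithmic in $N$, $1/\epsilon$, and the range of the data, whereas collecting the data at one node can cost order $N^2$. Conversely, on some networks of degree four, every algorithm, randomized or not, needs $\Omega(N^{3/2}/\log^5N)$ bits for $\epsilon=1$. This holds even if the only private data are the demands at which the utilities saturate. For polynomially bounded data and inverse-polynomial accuracy, the worst-case complexity is therefore $N^{3/2}$ up to logarithmic factors.**

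***Index Terms*—Communication complexity, distributed optimization, interior-point method, network utility maximization, nonsmooth utility function.**

## I. Introduction

The *network utility maximization* (NUM) problem [1] asks for source rates that maximize the total utility without overloading any link. Its data are scattered: a source knows its utility, and a link knows its capacity. A provider could collect all of the data and solve the problem centrally. Distributed algorithms are meant to make such a provider unnecessary.

Price-based algorithms [2], [3] and distributed Newton methods [4] rely on curvature or smoothness of the utilities. A utility that grows linearly up to a demand and is constant afterward has neither property. For such utilities, Iiduka [5] gave projected proximal and subgradient algorithms in which no user needs to know all of the capacities, and Yu and Neely [6] gave a decentralized algorithm with error $O(1/k)$ after $k$ iterations. For linear utilities, Diakonikolas and Kornowski [7] recently reached relative error $\theta$ with $1/\theta$ matrix–vector products, up to logarithmic factors. They also proved a nearly matching lower bound for deterministic algorithms restricted to such products.

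These results count iterations, and iterations differ greatly in size. They leave open how much communication the problem itself requires. On a network with $N$ source–link incidences, sending everything to a provider takes up to order $N^2$ transmissions. The bounds in [6], [7] give no better worst-case guarantee once the relative error is $1/N$.

The objective of this paper is to answer this question for arbitrary algorithms. We count the bits sent over all edges of a static, synchronous source–link graph, and we do not charge for local computation. The paper makes three contributions.

First, it gives a deterministic algorithm that reaches additive error $\epsilon\le1$ with $O(N^{3/2}\log^3(NR/\epsilon)\log^{7/2}N)$ bits on every connected network (Theorem III.1). Here the utilities are concave and $R$-Lipschitz, and the capacities and maximum rates lie in $[1/R,R]$. To our knowledge, no subquadratic bound at high accuracy has been stated before for general networks.

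Second, it proves that the exponent $3/2$ cannot be improved in the worst case by any algorithm (Theorem III.2). The hard instances use the demand-limited utilities that motivate [5], and only the demands are private.

Third, the lower bound extends to coarser accuracy. For small relative error $\theta\ge1/N$, some networks require $N/\sqrt\theta$ bits, up to a factor polylogarithmic in $1/\theta$.

Section II formulates the problem. Section III presents the algorithm and both theorems and compares them with earlier work. Section IV constructs the hard networks, and Section V concludes. The proofs are in Appendices A and B.

### A. Notation and Definitions

We write $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. The letter $c$ without a subscript denotes a positive absolute constant that may change from line to line. Vectors and matrices indexed by subsets of the coordinates are extended by zero when they are added.

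If a positive definite matrix $G$ is indexed by a disjoint union $I\cup O$, its *Schur complement onto $I$* is
$$G_{II}-G_{IO}G_{OO}^{-1}G_{OI}=((G^{-1})_{II})^{-1}.$$

The *entropic barrier* of a convex body $Q\subset\mathbb R^b$ is the convex conjugate of $\theta\mapsto\log\int_Qe^{\langle\theta,z\rangle}dz$. It is a $b$-self-concordant barrier for $Q$ [8], [9]. For a barrier $\Phi$, we put $\|h\|_y:=\langle h,\nabla^2\Phi(y)h\rangle^{1/2}$ and write $\|\cdot\|_y^*$ for the dual norm.

## II. System Model and Problem Formulation

Let $\mathcal S$ be the set of sources, $\mathcal L$ the set of links, and $\mathcal S(l)$ the set of sources that use link $l$. As in [5], the members of $\mathcal V:=\mathcal S\cup\mathcal L$ are called *users*. The graph $\mathcal G$ on $\mathcal V$ joins $s$ to $l$ when $s\in\mathcal S(l)$. We assume that $\mathcal G$ is connected and has $N$ edges, so that $|\mathcal S|\le N$. A number $R\ge2$ bounds the range of the data.

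### A. Capacity Constraints

**Assumption II.1** *Link $l$ has a private capacity $c_l\in[1/R,R]$, and source $s$ has a private maximum rate $M_s\in[1/R,R]$.*

The feasible set is
$$C:=\Big\{x\in\mathbb R^{\mathcal S}:0\le x_s\le M_s\ (s\in\mathcal S),\ \sum_{s\in\mathcal S(l)}x_s\le c_l\ (l\in\mathcal L)\Big\}.$$

### B. Utility Function

**Assumption II.2** *Source $s$ has a private utility function $u_s\colon[0,M_s]\to\mathbb R$ that is concave and $R$-Lipschitz, with $u_s(0)=0$.*

The last condition is only a normalization. The basic nonsmooth example has a slope $w_s\ge0$ and a *demand* $a_s$:
$$u_s(x_s)=w_s\min\{x_s,a_s\}.\tag{1}$$

### C. NUM Problem

Put $U(x):=\sum_su_s(x_s)$ and $U^\star:=\max_CU$.

**Problem II.1** *Given $\epsilon>0$, each source $s$ outputs a rate $x_s$ such that $x\in C$ and $U(x)\ge U^\star-\epsilon$.*

A source need only learn its own rate. In [5], every user learns the entire allocation, which can by itself take order $N^2$ bits.

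## III. Distributed Optimization Algorithm and Its Optimality

### A. Assumptions

**Assumption III.1**

(i) *Users are numbered $1,\dots,|\mathcal V|$. Each knows $N$, $R$, $\epsilon$, its private data, its own number, and the numbers of its neighbors in $\mathcal G$.*

(ii) *In each round $k=1,2,\dots$, a user may send a nonempty binary string to any of its neighbors. Local computation is unrestricted.*

(iii) *A message sent in round $k$ costs its length plus $\lceil\log_2(k+1)\rceil$ bits. The cost of an execution is the sum over all messages.*

The time stamp in (iii) prevents users from encoding data for free in the length of a silence. For $\epsilon\le1$, put $P:=NR/\epsilon$ and $\Lambda:=\log P$.

### B. Hierarchical Barrier Algorithm

The algorithm collects the data in regions of radius about $\sqrt N$ and runs an interior-point method on the few rates that couple these regions. It transmits only low-rank corrections to the Newton system.

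*Clusters.* Let $D_i:=2^i\lceil\sqrt N\rceil$, and let $i^*$ be the first index with $D_{i^*}\ge N$. Lemma A.1 builds nested partitions of $\mathcal V$ into *clusters* of levels $0,\dots,i^*$, where level $i^*$ is $\{\mathcal V\}$. A level-$i$ cluster has a *head* and a spanning tree of depth at most $D_i$ rooted there. Only $O(N\log N/D_i)$ edges join different level-$i$ clusters. Clusters of level 0 are called *cells*.

*Sketches.* Let $\delta$ be the largest power of two not exceeding $\epsilon/(16NR^3)$. Round $c_l$ and $M_s$ down to multiples $\bar c_l$ and $\bar M_s$ of $\delta$. Given its current rate $x_s$, source $s$ evaluates $u_s$ at those of the points
$$0,\quad \bar M_s,\quad x_s,\quad x_s\pm2^j\delta\quad(j\ge0)$$
that lie in $[0,\bar M_s]$, and it rounds the values down to multiples of $\delta$. These $O(\Lambda)$ points and values form its *sketch*. Let $\underline u_s$ be their least concave majorant, so that $-2R^2\le\underline u_s\le u_s$. The sketch of a link is $\bar c_l$.

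*Variables.* A source is *shared* if one of its links lies outside its cell. There is a variable for the rate of each shared source and a variable $\tau_X$ for each cell $X$. The vector of all variables is denoted by $y$. The set $B_X$ consists of $\tau_X$ and the rates of the shared sources that lie in $X$ or use a link in $X$. Put $\nu:=\sum_X|B_X|$.

For a cluster $Y$, let $I_Y$ be the set of variables that belong to $B_X$ both for some cell inside $Y$ and for some cell outside $Y$. If $Y$ is not a cell, put $B_Y:=\bigcup I_{Y'}$, the union being over its children $Y'$. Put $O_Y:=B_Y\setminus I_Y$. Each variable belongs to exactly one set $O_Y$, that of the lowest cluster containing all of the cells that use it.

*Barriers.* Put $\tau_{\min}:=-2NR^2-2$. Let $Q_X\subset\mathbb R^{B_X}$ consist of the points, with rate coordinates in $[0,R]$, that can be completed by rates for the unshared sources of $X$ so that
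$$0\le x_s\le\bar M_s\ \ (s\in X),\qquad\sum_{s\in\mathcal S(l)}x_s\le\bar c_l\ \ (l\in X),\qquad\tau_{\min}\le\tau_X\le\sum_{s\in X}\underline u_s(x_s).$$
Let $\phi_X$ be the entropic barrier of $Q_X$, and put
$$Q:=\{y:y_{B_X}\in Q_X\text{ for all cells }X\},\qquad\Phi(y):=\sum_X\phi_X(y_{B_X}).$$
Let $e$ be the vector with $\langle e,y\rangle=\sum_X\tau_X$. Maximizing $\langle e,y\rangle$ over $Q$ is equivalent to maximizing $\sum_s\underline u_s$ under the rounded constraints.

Let $y_0$ have all rates equal to $r_0:=1/(4NR)$ and all $\tau_X$ equal to $\tau_{\min}+1$. The ball of radius $r_0$ about $y_0$ lies in $Q$. The diameters of $Q$ and of all $Q_X$ are at most a common known number $\bar D=P^{O(1)}$.

*Schedule.* Put $\gamma:=1/(40\sqrt\nu)$. A target vector $q$ first takes the values $(1-\gamma)^k\nabla\Phi(y_0)$, $k=0,1,\dots$, until $(1-\gamma)^k\nu\bar D/r_0\le1/40$. It then takes the values $te$, where $t$ starts at $1/(40\bar D\sqrt\nu)$ and is multiplied by $1+\gamma$ until $t\ge16(\nu+1)/\epsilon$. In both stages $q=\sum_Xq_X$, where the head of $X$ knows $q_X$.

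---

**Algorithm 1** Hierarchical barrier algorithm

1. Build the clusters and set $x:=0$.
2. Repeat the following *phase* $\lceil\log_2(4NR^2/\epsilon)\rceil$ times.
   - (a) Each user sends its sketch to the head of its cell. Set $y:=y_0$ and $\bar H_X:=\nabla^2\phi_X((y_0)_{B_X})$.
   - (b) For each $q$ in the schedule, perform one *step*. The head of each cell $X$ computes $H_X:=\nabla^2\phi_X(y_{B_X})$ and $g_X:=q_X-\nabla\phi_X(y_{B_X})$. It changes $\bar H_X$ by resetting to 1 every eigenvalue of $H_X^{-1/2}\bar H_XH_X^{-1/2}$ outside $[e^{-1/10},e^{1/10}]$, keeping the eigenvectors. Algorithm 2 then returns $h$, and $y:=y+h$.
   - (c) The head of each cell $X$ completes $y_{B_X}$ as in the definition of $Q_X$. It rounds the rates down to multiples of $\delta$ and sends them to the sources in $X$. These rates form the new $x$.

---

Algorithm 2 approximately solves $\bar Hh=g$, where $\bar H:=\sum_X\bar H_X$ and $g:=\sum_Xg_X$. The heads of $Y$ and of its parent both store a matrix $\tilde\Sigma_Y$ indexed by $I_Y$. The head of $Y$ also stores a matrix $\Sigma_Y$. Both matrices are zero at the start of a phase. "Rounding" in Algorithm 2 is to multiples of $\zeta=P^{-c}$, for a sufficiently large $c$. We abbreviate $I_Y,O_Y$ to $I,O$.

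---

**Algorithm 2** Elimination with low-rank messages

1. *Upward pass.* The head of each cluster $Y$ acts after its children.
   - (a) If $Y$ is a cell, set $G:=\bar H_Y$ and $f:=g_Y$. Otherwise, set $G:=\sum\tilde\Sigma_{Y'}$ and $f:=\sum b_{Y'}$, summing over the children.
   - (b) Replace $\Sigma_Y$ by the Schur complement of $G$ onto $I$. Write the change in $\Sigma_Y$ as $\sum_{j=1}^r\pm v_jv_j^\top$ by spectral decomposition, where $r$ is its rank.
   - (c) Send the signs and the rounded vectors $\tilde v_j$ to the parent. Both heads add $\sum_j\pm\tilde v_j\tilde v_j^\top$ to $\tilde\Sigma_Y$.
   - (d) Send the parent $b_Y$, the rounded value of $f_I-G_{IO}G_{OO}^{-1}f_O$.
2. *Downward pass.* Given $h_I$, the head of $Y$ sets $h_O$ to the rounded value of $G_{OO}^{-1}(f_O-G_{OI}h_I)$. It sends $h_{I_{Y'}}$ to each child $Y'$.

Messages between heads follow the spanning tree of the parent. Nothing is sent when $I_Y$ is empty.

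---

The following theorem is proved in Appendix A.

**Theorem III.1** *Suppose that Assumptions II.1, II.2, and III.1 hold and that $\epsilon\le1$. On every connected network with $N\ge2$ edges, Algorithm 1 solves Problem II.1 deterministically at a cost of*
$$O\big(N^{3/2}\log^3(NR/\epsilon)\,\log^{7/2}N\big)\text{ bits}.$$

The exponent comes from the following balance, in which logarithms are ignored. Cells of radius $D$ cost $ND$ bits to collect and leave $N/D$ coupling variables. The interior-point method makes $N/D$ rank-one corrections in total. Each correction costs only $N$ bits to propagate, because large interfaces communicate over short distances. The sum $ND+N^2/D$ is least at $D=\sqrt N$.

### C. Lower Bound

The following theorem is proved in Appendix B.

**Theorem III.2** *There are absolute constants $c,k_0>0$ with the following property. Let $\epsilon\ge1$ and $k:=N/\epsilon\ge k_0$. Then there is a connected network with at most $N$ edges and maximum degree four, and a family of instances on it, such that:*

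(i) *the instances satisfy Assumptions II.1 and II.2 with $R=N$, their utilities have the form (1), and $U^\star=\Theta(N)$;*

(ii) *if an algorithm obeying Assumption III.1(ii), (iii) solves Problem II.1 within $T$ bits with probability at least $2/3$ on every instance in the family, then*
$$T\ge\frac{cN\sqrt k}{\log^5k}.$$

*This holds even if the users share random bits and know the graph and all of the data except the other users' demands $a_s$.*

By (i), the relative error is of order $1/k$. Taking $\epsilon=1$ and combining the two theorems gives the following.

**Corollary III.1** *Under Assumptions II.1, II.2, and III.1, let $N\le R\le N^{O(1)}$ and $N^{-O(1)}\le\epsilon\le1$. The worst-case cost of Problem II.1 over connected networks with at most $N$ edges is $N^{3/2}$ up to factors polylogarithmic in $N$, for deterministic and for randomized algorithms.*

### D. Existing Algorithms and Bounds

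The algorithms in [5] transmit vectors in $\mathbb R^{\mathcal S}$, so a single iteration can involve $N|\mathcal S|$ numbers. The methods in [6], [7] need order $N$ numbers per iteration, but their iteration bounds grow like the inverse of the error. Local algorithms for packing programs [10] minimize the number of rounds and allow large messages.

Counting bits in convex optimization goes back to Tsitsiklis and Luo [11]. The closest upper bounds are those of Vempala, Wang, and Woodruff [12] and Ghadiri et al. [13], the latter building on [14]. They use a coordinator or a blackboard, so distance is free. Here the coordinator would have to be placed somewhere in $\mathcal G$, possibly order $N$ hops from most of the data.

Algorithm 1 uses several known ideas.

- The clusters come from ball growing [15], applied at all scales as in [16].
- Newton systems are solved by elimination on a tree in [17], [18].
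- Lazy low-rank updating is due to Karmarkar [19].
- The Frobenius-norm stability of the entropic barrier was observed in [20].
- The sketches are a form of proximity scaling [21] and iterative refinement [22].

The point of Algorithm 1 is to combine them so that both the number of corrections and the distance each one travels are controlled.

The lower bound sums over disjoint cuts, as in [23], and encodes equations by packing constraints, as in [24]. It needs a two-party bound for linear systems. Quadratic bounds of this kind appear in [25] for one-way protocols over the reals and in [26] over finite fields, where a Fourier-analytic witness is used. We need interaction, real data, and entrywise control of the inverse, and we prove the required version in Appendix B.

## IV. Hard Network Instances

The hard network consists of two large blocks joined by a long bridge. Each block multiplies a vector by a matrix whose binary digits are the demands of its sources.

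### A. Encoding Linear Equations

Consider variables $\xi_v$ with *ranges* $r_v\ge1$, and equations
$$\sum_{v\in E}\sigma_{Ev}\xi_v=b_E\qquad(\sigma_{Ev}=\pm1,\ |b_E|\le1/2)$$
with *weights* $\omega_E\ge1$. Some variables are *frozen*, meaning that they should equal zero. We build a NUM instance as follows.

- Each variable $v$ gives two sources $v^+$ and $v^-$ with maximum rate $2r_v$. They share a link of capacity $2r_v$ and weight $\max_{E\ni v}\omega_E$.
- Each equation $E$ gives two links $E^+$ and $E^-$ of weight $\omega_E$. Link $E^\pm$ is used by the sources $v^{\pm\sigma_{Ev}}$ $(v\in E)$ and has capacity $\sum_{v\in E}r_v\pm b_E$.
- Each source has utility (1), and its slope is the total weight of its links. The demand of $v^\pm$ is $r_v$ if $v$ is frozen and $2r_v$ otherwise.

From an allocation $x$, we read off
$$\xi_v:=\tfrac12\big(\min\{x_{v^+},a_{v^+}\}-\min\{x_{v^-},a_{v^-}\}\big).\tag{2}$$

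### B. Blocks and Bridge

Let $n$ be a large power of two and $\beta:=10\log_2n$. Let $\tilde A$ be an $n\times n$ matrix whose entries have the form
$$\tilde A_{ij}=\sum_{k=1}^\beta\sigma_{ijk}2^{-k},\qquad\sigma_{ijk}=\pm1.$$
Every number in $[-1,1]$ is within $n^{-10}$ of such a sum. The block for $\tilde A$ has $n$ input variables and three layers. Ranges and weights are 1 unless stated otherwise.

1. *Copying.* Input $j$ is the root of a complete binary tree with leaves indexed by $i=1,\dots,n$. Each nonroot node is set equal to its parent, by an equation whose weight is the number of leaves in the subtree of that node.
2. *Multiplying.* Let $h_0$ be leaf $i$ of tree $j$. For $k=1,\dots,\beta$, introduce the equations
$$h_k=h_k',\qquad h_k+h_k'=h_{k-1},\qquad p_k+m_k=h_k',\qquad s_k=s_{k-1}+p_k-m_k,$$
with the term $s_0$ omitted. Freeze $m_k$ if $\sigma_{ijk}=1$, and freeze $p_k$ otherwise. An exact solution has $s_\beta=\tilde A_{ij}h_0$.
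3. *Adding.* For each $i$, a complete binary tree adds the $n$ variables $s_\beta$. The range of a node is the number of leaves in its subtree. The root is output $i$.

Take blocks for two matrices $\tilde A$ and $\tilde B$, and a vector $b\in[-\frac12,\frac12]^{2n}$. Connect output $i$ of each block to input $i$ of the other by a *wire* of $n$ variables. The first wire variable equals the output plus the corresponding entry of $b$. Each further wire variable, and finally the input, equals its predecessor.

List the inputs of the $\tilde B$-block and then those of the $\tilde A$-block as $\xi\in\mathbb R^{2n}$. The equations express
$$\tilde K\xi=b,\qquad\tilde K:=I-\begin{pmatrix}0&\tilde A\\\tilde B&0\end{pmatrix}.\tag{3}$$

The resulting graph $\mathcal G_n$ does not depend on $\tilde A$, $\tilde B$, or $b$. It is connected and has $\Theta(n^2\log n)$ edges. Each variable occurs in at most three equations and each equation has at most four variables, so the maximum degree is four. The matrices affect only the demands, and $b$ affects only the capacities. All capacities, maximum rates, and slopes lie in $[1/2,O(n)]$.

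Let $\mathcal I_n$ be the finite family of these instances for which the entries of $b$ are multiples of $2^{-2\beta}$ and (3) has a solution in $[-1,1]^{2n}$.

## V. Conclusion

With free local computation, polynomially bounded data, and inverse-polynomial accuracy, nonsmooth NUM on a static network takes $N^{3/2}$ bits in the worst case, up to logarithmic factors. A hierarchy of regional heads attains this bound, and private demands alone force it.

The result concerns communication only. Algorithm 1 evaluates entropic barriers exactly and is not optimized for rounds. Unlike the algorithms in [5], it sends each user's sketch directly to the head of its cell. Time-varying graphs are not covered.

## Appendix A: Proof of Theorem III.1

For $N<64$, take a single cell in place of the partition in Lemma A.1. The remaining lemmas are unaffected.

**Lemma A.1** *For $N\ge64$, the clusters of Section III-B can be built with $O(N\log^3N)$ bits. They satisfy*
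$$\nu=O(\sqrt N\log N),\qquad\sum_{Y\ne\mathrm{root}}|I_Y|\,D_{\mathrm{level}(Y)+1}=O(N\log^2N).\tag{4}$$

*Proof:* User 1 heads the top cluster. To split a cluster of level $i+1$, put $\Delta:=\lfloor D_i/(\log_2N+2)\rfloor\ge1$ and pick an unassigned user $v$ in it. In the graph induced by its unassigned users, let $m(r)$ be the number of edges with both ends within distance $r$ of $v$.

If $v$ is isolated in this graph, it forms a cluster. Otherwise, take the least $j\ge1$ with $m((j+1)\Delta)\le2m(j\Delta)$. Then $j\le\log_2N+1$. Bisection, keeping the half with the smaller average increment, finds $r\in[j\Delta,(j+1)\Delta)$ with
$$m(r+1)-m(r)\le m(r)/\Delta.$$
The ball of radius $r\le D_i$ becomes a cluster with head $v$, and the procedure is repeated. At most $N/\Delta$ new edges are cut at level $i$. Summing over the levels $i'\ge i$ shows that $O(N\log N/D_i)$ edges join different level-$i$ clusters.

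A token traversing the parent's tree finds the successive users $v$, and newly assigned users notify their neighbors once. Each cluster needs $O(\log N)$ values of $m(\cdot)$. Each value is found by a depth-limited breadth-first search and a count, using $O(m(r)+1)$ messages. There are $O(\log N)$ levels and polynomially many rounds, so the cost is $O(N\log^3N)$ bits.

Every variable in $I_Y$ belongs to a source incident to an edge leaving $Y$. Hence $|I_Y|$ is at most the number of such edges. Also, $|B_X|=|I_X|+1$ for a cell $X$, and the number of cells exceeds the number of cut edges by at most one. These facts give (4). □

The heads must also learn their index sets. Neighbors first exchange the names of their clusters. Each source then tells its links the lowest level at which one cluster contains it and all of them. Its rate belongs to $I_Y$ exactly when it belongs to $B_Y$ and the level of $Y$ is lower than that. These levels and the neighbor lists are sent to the cell heads, the lists $I_Y$ are passed upward once, and $\nu$ is summed and broadcast. By (4), all of this costs $O(N^{3/2}\log N+N\log^3N)$ bits.

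The function $\Phi$ is a $\nu$-self-concordant barrier for $Q$. We use the following standard facts [27, Chapter 5], in which $y$ is an interior point and $r:=\|h\|_y$.

- **(F1)** If $r<1$, then $y+h$ is interior, and the local norms at $y$ and $y+h$ differ by a factor of at most $1/(1-r)$. Moreover, $\|\nabla\Phi(y+h)-\nabla\Phi(y)-\nabla^2\Phi(y)h\|_y^*\le r^2/(1-r)$.
- **(F2)** $\|\nabla\Phi(y)\|_y^*\le\sqrt\nu$, and $\langle\nabla\Phi(y),y'-y\rangle\le\nu$ for all $y'\in Q$.
- **(F3)** If $y+h$ is interior, then $\langle\nabla\Phi(y+h)-\nabla\Phi(y),h\rangle\ge r^2/(1+r)$.

The same facts hold for each $\phi_X$.

**Lemma A.2** *A phase has $O(\sqrt\nu\Lambda)$ steps. As long as every step satisfies*
$$\|\bar Hh-g\|_y^*\le1/200,\tag{5}$$
*the iterates are interior, $\|h\|_y\le0.12$, the eigenvalues of each $H_X$ lie in $[P^{-O(1)},P^{O(1)}]$, and $|g_X|\le P^{O(1)}$. If all steps satisfy (5), the last iterate maximizes $\langle e,\cdot\rangle$ over $Q$ to within $\epsilon/8$.*

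*Proof:* The number of steps follows from the schedule. We show that $\lambda:=\|\nabla\Phi(y)-q\|_y^*\le1/20$ after each step. Initially $\lambda=0$.

If $\lambda\le1/20$, then $\|q\|_y^*\le2\sqrt\nu$ by (F2). Multiplying $q$ by $1\pm\gamma$ therefore leaves $\lambda\le1/10$. Next, (F1) gives $\|\cdot\|_y^*\le\bar D|\cdot|$, and (F2) gives $|\nabla\Phi(y_0)|\le\nu/r_0$. At the switch between the two stages, both targets thus have dual norm at most $1/40$. So again $\lambda\le1/10$.

Put $H:=\nabla^2\Phi(y)$. After the resets, $e^{-1/10}H\preceq\bar H\preceq e^{1/10}H$. Since $g=q-\nabla\Phi(y)$, (5) yields
$$\|Hh-g\|_y^*\le\frac{e^{1/10}-1}{10}+\frac{e^{1/10}}{200}\le0.02.$$
Thus $\|h\|_y\le0.12$. By (F1), the new value of $\lambda$ is at most $(0.02+0.12^2/0.88)/0.88<1/20$.

Now let $y'\in Q$ and $r:=\|y'-y\|_y$. Apply (F3) between $y$ and the midpoint $(y+y')/2$, and apply (F2) at the midpoint. This gives
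$$r-2\le\frac{r^2}{2+r}\le2\nu-\langle\nabla\Phi(y),y'-y\rangle.$$
Since $\lambda\le1/2$, we obtain
$$\tfrac12\|y'-y\|_y+\langle q,y'-y\rangle\le2\nu+2.\tag{6}$$
For the final target $q=te$, (6) gives the asserted accuracy.

Throughout the schedule, $|q|\le P^{O(1)}$. Applying (6) to antipodal points of the ball about $y_0$ gives $\|H\|\le P^{O(1)}$, and hence $\|H_X\|\le P^{O(1)}$. Facts (F1) and (F2) for $\phi_X$ give $H_X\succeq\bar D^{-2}I$ and $|\nabla\phi_X|\le\sqrt{\nu\|H_X\|}$. The bound on $g_X$ follows. □

**Lemma A.3** *If all steps satisfy (5), the total number of eigenvalues reset in a phase is $O(\sqrt N\Lambda\log^{3/2}N)$.*

*Proof:* Klartag's theorem [28] states that an isotropic log-concave random vector $Z\in\mathbb R^b$ satisfies
$$\operatorname{Var}F(Z)\le c\log(b+1)\,\mathbb E|\nabla F(Z)|^2$$
for smooth $F$. As in [20], we apply it to an entropic barrier $\phi$ with Hessian $H$ at the point $y$.

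By conjugacy, $H^{-1}$ is the covariance of the probability measure on the body with density proportional to $e^{\langle\nabla\phi(y),z\rangle}$. Let $Z$ be a sample from this measure, centered and multiplied by $H^{1/2}$. Differentiating the covariance shows that the derivative $H'$ of $H$ in direction $h$ satisfies
$$H^{-1/2}H'H^{-1/2}=-\mathbb E\big[\langle H^{1/2}h,Z\rangle ZZ^\top\big].$$
For symmetric $M$, we have $\operatorname{Var}(Z^\top MZ)\le c\log(b+1)\|M\|_F^2$. The Cauchy–Schwarz inequality therefore gives
$$\|H^{-1/2}H'H^{-1/2}\|_F\le c\sqrt{\log(b+1)}\,|H^{1/2}h|.\tag{7}$$

On positive definite matrices, the length element $\|H^{-1/2}dH\,H^{-1/2}\|_F$ induces the distance
$$\operatorname{dist}(H,\bar H)=\Big(\sum_j\log^2\mu_j\Big)^{1/2},$$
where the $\mu_j$ are the eigenvalues of $H^{-1}\bar H$ [29, Chapter 6]. Let $\psi$ be the distance between the block-diagonal matrices $\bigoplus_XH_X$ and $\bigoplus_X\bar H_X$, which have order $\nu$.

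Sum the squares of (7) over the cells and use (F1). This shows that one step moves $\bigoplus_XH_X$ a distance $O(\sqrt{\log N})$. After the resets, $\psi\le\sqrt\nu/10$. Hence a step increases $\psi^2$ by $O(\sqrt{\nu\log N}+\log N)$.

Each reset decreases $\psi^2$ by at least $1/100$, and initially $\psi=0$. Multiplying by the number of steps and using (4) proves the claim. □

**Lemma A.4** *For a sufficiently large absolute constant in $\zeta=P^{-c}$, every step satisfies (5), and every number sent by Algorithm 2 has $O(\Lambda)$ bits. After the first step of a phase, the rank $r$ sent by any cluster is at most the total number of resets in that step.*

*Proof:* We use induction over the steps and, within a step, over the upward pass. No exponent written $O(1)$ below depends on $\zeta$. Put $E_Y:=\tilde\Sigma_Y-\Sigma_Y$, with $E_Y=0$ at the root. Let $G_Y$ and $f_Y$ denote the values of $G$ and $f$ at $Y$. Define
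$$\mathsf H_Y:=\sum_{\text{cells }X\subseteq Y}\bar H_X+\sum_{Y'\text{ strictly below }Y}E_{Y'},$$
indexed by the variables of the cells in $Y$.

The induction hypothesis is that each $E_{Y'}$ computed so far has norm at most $P^{O(1)}\zeta$. By Lemma A.2, the eigenvalues of $\mathsf H_Y$ then lie in $[P^{-O(1)},P^{O(1)}]$.

The variables of a child $Y'$ outside $I_{Y'}$ occur in no other child. Eliminating them from $\mathsf H_{Y'}+E_{Y'}$ leaves $\Sigma_{Y'}+E_{Y'}=\tilde\Sigma_{Y'}$. By induction, $G_Y$ is therefore the Schur complement of $\mathsf H_Y$ onto $B_Y$. So $G_Y$ and $\Sigma_Y$ obey the same eigenvalue bounds as $\mathsf H_Y$, and $|v_j|\le P^{O(1)}$.

The matrix $E_Y$ is the sum of the errors made in rounding the $v_j$ during this phase. There are at most $P^{O(1)}$ such errors, each of norm at most $P^{O(1)}\zeta$. This reestablishes the hypothesis.

Similarly, $f_Y$ is the right-hand side obtained by eliminating the variables outside $B_Y$ from a system with matrix $\mathsf H_Y$. The original right-hand side is $\sum_{X\subseteq Y}g_X$ plus the rounding errors of the vectors $b_{Y'}$ below $Y$. Hence $|f_Y|$ and $|b_Y|$ are at most $P^{O(1)}$.

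Substituting the formulas for $h_O$ and $b_Y$ gives
$$G_Yh_{B_Y}-f_Y=(\tilde\Sigma_Y-E_Y)h_{I_Y}-b_Y+\eta_Y,\qquad|\eta_Y|\le P^{O(1)}\zeta.$$
Sum this identity over all clusters. The terms $\tilde\Sigma_Yh_{I_Y}-b_Y$ cancel against the same terms in the parent's equation, leaving
$$\Big(\bar H+\sum_YE_Y\Big)h=g+\sum_Y\eta_Y.$$
Thus $|h|\le P^{O(1)}$ and $|\bar Hh-g|\le P^{O(1)}\zeta$. This gives (5) and the bound on the number of bits.

Finally, a change of rank $r$ in an invertible matrix changes its inverse by rank $r$. Since $\Sigma_Y=((G_Y^{-1})_{II})^{-1}$, the change in $\Sigma_Y$ has rank at most that of the change in $G_Y$. Rounding the $v_j$ does not increase their number. Induction up the hierarchy proves the last assertion. □

*Proof of Theorem III.1:* Let $x^\star$ be optimal. Round $(1-R\delta)x^\star$ down to multiples of $\delta$, and call the result $x^\circ$. It satisfies the rounded constraints, and
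$$U(x^\circ)\ge U^\star-2NR^3\delta\ge U^\star-\epsilon/8.$$

Let $x$ be the allocation at the start of a phase. If $x_s\ne x_s^\circ$, one of the sketch points $z=x_s\pm2^j\delta$ lies between $(x_s+x_s^\circ)/2$ and $x_s^\circ$. At both $x_s$ and $z$, the function $\underline u_s+\delta$ lies on or above the chord of $u_s$ from $x_s$ to $x_s^\circ$. By concavity,
$$\underline u_s\Big(\frac{x_s+x_s^\circ}2\Big)\ge\frac{u_s(x_s)+u_s(x_s^\circ)}2-\delta.$$
This also holds if $x_s=x_s^\circ$.

The midpoint satisfies the rounded constraints. By Lemmas A.2 and A.4 and the inequality $\underline u_s\le u_s$, the next allocation $x^+$ satisfies
$$U(x^\circ)-U(x^+)\le\tfrac12\big(U(x^\circ)-U(x)\big)+N\delta+\frac\epsilon8+NR\delta\le\tfrac12\big(U(x^\circ)-U(x)\big)+\frac\epsilon4.$$
Rounding rates down preserves feasibility. The initial gap is at most $NR^2$, so the final gap is at most $3\epsilon/4$. The output therefore solves Problem II.1.

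It remains to count bits. The users follow a fixed timetable with $P^{O(1)}$ rounds, so time stamps and addresses take $O(\Lambda)$ bits per message. In each phase, the sketches and the returned rates cost $O(N^{3/2}\Lambda^2)$ bits.

In one step, a cluster $Y$ exchanges $O((r+1)|I_Y|)$ numbers with its parent over at most $D_{\mathrm{level}(Y)+1}$ hops. In the first step, $r\le\nu$. By Lemmas A.2–A.4, the sum of $r+1$ over a phase is $O(\sqrt N\Lambda\log^{3/2}N)$. By (4), the steps of a phase therefore cost $O(N^{3/2}\Lambda^2\log^{7/2}N)$ bits. There are $O(\Lambda)$ phases. □

## Appendix B: Proof of Theorem III.2

**Lemma B.1** *Every instance in $\mathcal I_n$ has $U^\star=\Theta(n^2\log n)$. For every feasible $x$, the input variables read off by (2) satisfy*
$$\|\tilde K\xi-b\|_1\le c\,(U^\star-U(x)).$$

*Proof:* A solution of (3) in $[-1,1]^{2n}$ extends to a solution of all of the equations, with each variable within its range and each frozen variable zero. The rates $x_{v^\pm}=r_v\pm\xi_v$ respect the demands and fill every link.

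For any feasible $x$, truncate the rates at the demands. The utility is then $\sum_l\omega_l\,\mathrm{load}_l$, where $\omega_l$ is the weight of link $l$. Hence
$$U^\star=\sum_l\omega_lc_l,\qquad U^\star-U(x)=\sum_l\omega_l\,\mathrm{slack}_l.$$
Each of the $O(n)$ trees contributes $O(n\log n)$ to the first sum. The multipliers contribute $\Theta(n^2\beta)$, and the wires contribute $O(n^2)$.

The residual of equation $E$ is $(\mathrm{slack}_{E^-}-\mathrm{slack}_{E^+})/2$. For a frozen variable, $|\xi_v|$ is at most half the slack of its own link. Therefore the weighted sum of the absolute residuals, plus the absolute values of the frozen variables, is at most $(U^\star-U(x))/2$.

In a copying tree, the total deviation of the leaves from the root is at most the weighted sum of the absolute residuals. In a multiplier, an error in $h_k$ is halved at each later stage. So $|s_\beta-\tilde A_{ij}h_0|$ is at most a constant times the sum of the absolute residuals and frozen values in that multiplier. Errors add along the adding trees and the wires. Since the matrix entries have absolute value at most 1, the claim follows. □

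Put $d:=n/2$ and $\rho:=1-1/d$. Let $A$ and $B$ be independent Haar-distributed $d\times d$ unitary matrices, and define
$$W:=AB,\qquad K:=I-\rho\begin{pmatrix}0&A\\B&0\end{pmatrix},\qquad f:=(K^{-1})_{11}=\sum_{t\ge0}\rho^{2t}(W^t)_{11}.$$
Let $\wedge^\ell A$ denote the matrix of $\ell\times\ell$ minors of $A$. By the Cauchy–Binet formula, $\wedge^\ell(AB)=(\wedge^\ell A)(\wedge^\ell B)$.

**Lemma B.2** *If a set $\mathcal A$ of unitary matrices has Haar measure $\alpha>0$, and $1\le\ell\le d$, then*
$$\big\|\mathbb E[\wedge^\ell A\mid A\in\mathcal A]\big\|_F\le\sqrt{2(\ell+1)}\,\Big(\frac{8e\ell}d\Big)^{\ell/2}\Big(\frac2\alpha\Big)^{1/\ell}.$$

*Proof:* Let $G$ have independent complex Gaussian entries with $\mathbb E|G_{ij}|^2=1$. Write $G=AM$ in polar form, so that $A$ is Haar and independent of $M=(G^*G)^{1/2}$. By unitary invariance and Schur's lemma, $\mathbb E\wedge^\ell M=\kappa I$.

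Taking traces and using the arithmetic–geometric mean inequality gives $\kappa\ge\mathbb E|\det G|^{\ell/d}$. The variable $|\det G|^2$ is a product of independent Gamma variables of shapes $j=1,\dots,d$. Their logarithms have means at least $\log(j/2)$. Jensen's inequality and $d!\ge(d/e)^d$ give
$$\kappa\ge(d/2e)^{\ell/2}.\tag{8}$$

Let $p(G):=\sum_{J,L}X_{JL}\det G_{JL}$, where $|J|=|L|=\ell$ and $\|X\|_F=1$. Expanding the minors of a sum, we can write
$$p(G+H)=\sum_{j=0}^\ell\ \sum_{|J'|=|L'|=j}X^{(j)}_{J'L'}(G)\det H_{J'L'},$$
where
$$X^{(j)}_{J'L'}(G)=\sum_{J\supseteq J',\,L\supseteq L'}\pm X_{JL}\det G_{J\setminus J',\,L\setminus L'}.$$
Distinct minors of $G$ of order $\ell-j$ are orthogonal, and each has second moment $(\ell-j)!$. Hence
$$\mathbb E\|X^{(j)}(G)\|_F^2=\binom\ell j^2(\ell-j)!.$$
Let $\mathcal Z$ be the closed set of $G$ on which each $\|X^{(j)}(G)\|_F^2$ is at most $2(\ell+1)$ times its mean. By Markov's inequality, $\mathcal Z$ has probability at least $1/2$.

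Let $r=r(G)$ be the Frobenius distance from $G$ to $\mathcal Z$. The quantity $\|\wedge^jH\|_F^2$ is the $j$th elementary symmetric function of the squared singular values of $H$. It is therefore at most $\|H\|_F^{2j}/j!$. Expanding about a nearest point of $\mathcal Z$ gives
$$|p(G)|\le\sqrt{2(\ell+1)}\sum_{j=0}^\ell\binom\ell j\sqrt{\frac{(\ell-j)!\,r^{2j}}{j!}}\le\sqrt{2(\ell+1)}\,2^\ell\ell^{\ell/2}e^{r^2/2\ell}.$$
Here we used $(\ell-j)!\le\ell^{\ell-j}$ and $r^{2j}/j!\le\ell^je^{r^2/\ell}$.

The Gaussian isoperimetric inequality [30] gives $\Pr(r>t)\le e^{-t^2}/2$, and so $\mathbb Ee^{r^2/2}\le2$. By Jensen's inequality,
$$\mathbb E[e^{r^2/2\ell}\mid A\in\mathcal A]\le(2/\alpha)^{1/\ell}.$$
Finally, $\mathbb E[\wedge^\ell G\mid A\in\mathcal A]=\kappa\,\mathbb E[\wedge^\ell A\mid A\in\mathcal A]$. Take the supremum over $X$ and use (8). □

**Lemma B.3** *Let $d$ be large, and let Alice know $A$ and Bob know $B$. Suppose that a protocol with shared randomness exchanges at most $T$ bits and publicly outputs $\hat f$ with*
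$$\Pr(|\hat f-f|\le d^{-2})\ge1-d^{-6}.$$
*Then $T\ge cd^2$.*

*Proof:* Put $\ell:=\lfloor d/44\rfloor$ and $\chi:=\operatorname{tr}\wedge^\ell W$. The matrix $W$ is Haar, and $\chi$ is an irreducible character, so $\mathbb E|\chi|^2=1$.

Invariance under conjugation gives $\mathbb E[\bar\chi(W^t)_{11}]=\mathbb E[\bar\chi\operatorname{tr}W^t]/d$. This vanishes for $t\ne\ell$, by invariance under scalar phases. For $t=\ell$, the Murnaghan–Nakayama rule expresses $\operatorname{tr}W^\ell$ as the alternating sum of the hook characters of size $\ell$. One of these is $\chi$. Orthonormality of characters [31] therefore gives
$$|\mathbb E[\bar\chi f]|=\rho^{2\ell}/d\ge1/(2d).$$

Since $|f|\le d$, we may assume that $|\hat f|\le d$. Then $\mathbb E|\hat f-f|^2\le5d^{-4}$, and so $|\mathbb E[\bar\chi\hat f]|\ge1/(4d)$. Fix the shared randomness so that this inequality still holds.

The transcripts now partition the inputs into at most $2^T$ product sets $\mathcal R=\mathcal A\times\mathcal B$, and $\hat f$ is constant on each. On such a set,
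$$\mathbb E[\chi\mid\mathcal R]=\operatorname{tr}\big(\mathbb E[\wedge^\ell A\mid\mathcal A]\;\mathbb E[\wedge^\ell B\mid\mathcal B]\big).$$
Apply Lemma B.2 to both factors and note that $8e\ell/d\le1/2$. Hölder's inequality then gives
$$\frac1{4d}\le8d(\ell+1)2^{-\ell}\sum_{\mathcal R}\Pr(\mathcal R)^{1-1/\ell}\le8d(\ell+1)2^{-\ell+T/\ell}.$$
Hence $T\ge\ell^2-O(\ell\log d)$. □

**Lemma B.4** *For large $d$, with probability at least $1-d^{-7}$, every entry of $K^{-1}$ has modulus $O(\log^3d)$.*

*Proof:* Put $F:=(I-\rho^2W)^{-1}$. The four blocks of $K^{-1}$ are $F$, $\rho FA$, $\rho A^*WF$, and $A^*FA$. Diagonalize $W=Z\operatorname{diag}(e^{i\theta_j})Z^*$, with $Z$ Haar and independent of $A$. Then $A^*Z$ is also Haar.

An entry of a Haar matrix has squared modulus greater than $t$ with probability $(1-t)^{d-1}$. Outside an event of probability $2d^{-9}$, all entries of $Z$ and $A^*Z$ thus have squared modulus at most $12\log d/d$. Every entry of $K^{-1}$ then has modulus at most
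$$\frac{12\log d}d\sum_j|1-\rho^2e^{i\theta_j}|^{-1}.\tag{9}$$

The angles $\theta_j$ form a determinantal process with a positive semidefinite kernel whose diagonal is $d/2\pi$ [31]. By Hadamard's inequality, an arc of length $2\pi/d$ contains at least $j$ angles with probability at most $1/j!$. Divide the circle into $d$ such arcs. Outside an event of probability $d^{-9}$, each contains at most $\lceil\log d\rceil$ angles.

Since $|1-\rho^2e^{i\theta}|\ge c(1/d+|\theta|)$ for $|\theta|\le\pi$, the sum in (9) is $O(d\log^2d)$. □

**Lemma B.5** *There is an absolute constant $c'>0$ with the following property for large $n$. Suppose that, on every instance in $\mathcal I_n$ and with probability at least $1/2$, an algorithm solves Problem II.1 with error $c'/\log^3n$ within $T$ bits. Then $T\ge cn^3/\log^2n$. The users may share randomness and know everything except the other users' demands.*

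*Proof:* We construct a protocol for Lemma B.3. Identify $\mathbb C^d$ with $\mathbb R^n$. Alice rounds the real form of $\rho A$ to a matrix $\tilde A$ as in Section IV-B, and Bob rounds that of $\rho B$ to $\tilde B$. Since $\|K^{-1}\|\le d$ and $\|\tilde K-K\|\le n^{-9}$, we have $\|\tilde K^{-1}-K^{-1}\|\le d^{-6}$.

On the event in Lemma B.4, the entries of $\tilde K^{-1}$ are bounded by a fixed power of two $\Gamma=O(\log^3n)$, with $\Gamma\ge2$. We work on this event. Let $b$ be known to both players, with entries that are multiples of $2^{-2\beta}$ and with $\|b\|_1\le1/\Gamma$. Then $\|\tilde K^{-1}b\|_\infty\le1$, so the corresponding instance belongs to $\mathcal I_n$.

*Simulating one execution.* Using shared randomness, choose $t$ uniformly from $\{1,\dots,n-1\}$. Alice simulates the $\tilde A$-block and the $t$ variables nearest to it in every wire. She also simulates all links of equations involving these variables. Bob simulates the rest.

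Exactly $4n$ edges cross this cut, and different values of $t$ give disjoint sets of crossing edges. With probability at least $3/8$, the execution therefore succeeds and its crossing messages cost at most $4T/(n-1)$ bits.

Each player can determine the next round in which its side would send a crossing message if none arrived first. The players say whether such rounds exist. If one does, they find the earlier round $k$ by doubling, using $O(\log(k+1))$ bits. They then exchange that round's crossing messages, with $O(\log n)$-bit edge labels, and repeat. By Assumption III.1(iii), a good execution is simulated with $O(1+T\log n/n)$ bits. The players abort any simulation that exceeds this budget.

*One trial.* After the simulation, the players read off their input variables by (2), clip them to $[-1,1]$, and round them to multiples of $2^{-\beta}$. They exchange the resulting vector $\hat\xi$ and its exact products with $\tilde A$ and $\tilde B$, using $O(n\log n)$ bits. They *accept* if
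$$\|b-\tilde K\hat\xi\|_1\le1/(2\Gamma).$$
For small $c'$, Lemma B.1 shows that each trial is accepted with probability at least $3/8$, whatever happened earlier.

*Refinement.* Start with $b_0:=e_1/\Gamma$, where $e_1$ is the first coordinate vector. When a trial for $b_i$ is accepted with vector $\hat\xi_i$, put
$$b_{i+1}:=2(b_i-\tilde K\hat\xi_i).$$
This preserves both conditions on $b$, and
$$\tilde K^{-1}e_1=\Gamma\sum_{j<i}2^{-j}\hat\xi_j+\Gamma2^{-i}\tilde K^{-1}b_i.$$
After $\beta$ acceptances, the first complex coordinate of the first term on the right is within $d^{-2}$ of $f$. By a Chernoff bound, a fixed budget of $O(\log n)$ trials gives $\beta$ acceptances except with probability $d^{-7}$.

Including the event in Lemma B.4, the failure probability is at most $d^{-6}$. The protocol always uses $O(T\log^2n/n+n\log^2n)$ bits. Lemma B.3 now gives the claim. □

*Proof of Theorem III.2:* Let $n$ be the largest power of two not exceeding $c''\sqrt k/\log^2k$, where $c''>0$ is a small absolute constant. Take
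$$m=\Theta\big(N/(n^2\log n)\big)$$
copies of $\mathcal G_n$. Fix one variable link $l_0$ of $\mathcal G_n$. Join consecutive copies by a source with zero utility and maximum rate 1 that uses $l_0$ in both. With a suitable constant in $m$, this network is connected, has maximum degree four, and has at most $N$ edges.

The family consists of all choices of one instance from $\mathcal I_n$ for each copy. Property (i) follows from Section IV-B and Lemma B.1. For small $c''$,
$$20\epsilon/m=O(n^2\log n/k)\le c'/\log^3n.$$

Suppose that an algorithm satisfies the hypothesis of (ii). In a successful execution, each copy has a feasible allocation, and the utility losses of the copies are nonnegative and sum to at most $\epsilon$. Hence at least $9/10$ of the copies have both loss at most $20\epsilon/m$ and internal cost at most $20T/m$.

Let $\mu$ be any distribution on $\mathcal I_n$. The network $\mathcal G_n$ can treat an instance drawn from $\mu$ as follows. Using shared randomness, it places itself at a uniformly random position and draws the other $m-1$ instances independently from $\mu$. Its link $l_0$ simulates the rest of the large network internally. The position is independent of the simulated execution. So, with probability at least $3/5$, this procedure has loss at most $20\epsilon/m$ and cost at most $20T/m$.

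Since $\mathcal I_n$ is finite, the minimax theorem gives one randomized algorithm with this guarantee on every instance in $\mathcal I_n$. Lemma B.5 yields $20T/m\ge cn^3/\log^2n$. Therefore
$$T\ge\frac{cNn}{\log^3n}\ge\frac{cN\sqrt k}{\log^5k}.\qquad\square$$
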